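# FROM LOCAL TO GLOBAL CONVERGENCE OF BOUNDED ASYNCHRONOUS NONLINEAR MULTISPLITTING ITERATIONS BY OVERLAP AND RANDOM DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asynchronous nonlinear multisplitting AOR methods of Bai, Wang and Evans converge locally under an H-matrix condition at the solution. We show that overlap and random delays make this result global. Suppose that the scalar solves are well defined and continuous, that every unknown is shared by two processors, and that the schedule is sufficiently random, for example with independent delays of full support and finite mean. Then, from every starting point, almost every bounded run has a solution as a cluster point. The run converges if each solution either satisfies the local hypotheses or is regular with an irreducible Jacobian of negative determinant. No global contraction, order structure or potential is assumed.

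For general splittings the overlap is necessary. For classical relaxation without overlap and with $0<\omega<2$, the conclusion holds for all systems exactly when $|1-\omega|\ge 1/2$. Two more restrictive models are also treated, one of them by a new fixed point theorem for nonconvex compact sets. The results concern eventual convergence, and the waiting time may be very long.

## 1. Introduction

We study the system

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1.1}$$

with $F$ continuous. Let the sets $J_1,\dots,J_\alpha$ cover $\{1,\dots,n\}$. A *nonlinear multisplitting* [3] of $F$ is a family of pairs $(f^{(i)},E_i)$, $i=1,\dots,\alpha$, such that

a) $f^{(i)}:R^n\times R^n\to R^n$ is continuous and $f^{(i)}(x;x)=F(x)$;

b) $E_i=\mathrm{diag}(e^{(i)}_m)\ge0$, $e^{(i)}_m=0$ for $m\notin J_i$, and $\sum_iE_i=I$.

Extending [2], Bai, Wang and Evans [1] built asynchronous AOR methods on this notion. They proved convergence from starting points close to a solution at which $F'$ is an H-matrix. The natural next question is what happens far from the solution, where the synchronous iteration may have attracting cycles or behave chaotically.

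The global theorems known to us exclude such behaviour by hypothesis. The classical ones require contraction, isotonicity or a nested family of boxes [4]–[7]. Work on randomized asynchronous methods treats linear systems [8], [9], nonexpansive mappings [10], or descent on an objective function [11]. Throughout, delay is a perturbation that a convergent method has to survive.

In this paper delay is the cause of convergence. The methods of [1] are left unchanged, with fixed weights and relaxation parameters, and only the schedule is random. We assume continuous scalar solves and a schedule that is *rich*, in the sense of Section 2. The results are as follows.

1. If no weight $e^{(i)}_m$ equals one, almost every bounded run clusters at a solution. It converges if the hypotheses of [1] hold at the solutions. Further regular solutions with irreducible Jacobians of negative determinant are allowed (Theorem 1). For $\omega\le1$, an invariant box gives boundedness (Corollary 1).
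2. The condition on the weights is necessary for general splittings. For classical nonlinear relaxation it can be replaced by $|1-\omega|\ge1/2$, and this range is exact (Examples 1 and 2).
3. For Lipschitz problems on an invariant box, with $\omega\le 1$ and fixed weights, delays polynomial in $n$ and $1/\varepsilon$ suffice to reach a residual $\varepsilon$ (Theorem 2). When processors write one at a time, no single bound on the delays serves for all problems (Example 3).
4. For multisplittings made of two partitions, clustering at a solution, and convergence under the hypotheses of [1], persist in two narrower models. One uses consistent local copies that never go back in time, and the other is the model of [2] (Theorem 4). The latter needs a fixed point theorem for compact sets with no convexity or local regularity (Theorem 3).

The closest precedents lie in the theory of learning in games. Young [12] and Hurkens [13] use random sampling of the past to bring finite games into product sets closed under best replies. Dindoš and Mezzetti [14] obtain global convergence in aggregative games from local conditions at the equilibria, with players who try random new actions. We share with these papers the standard outline of proving that an absorbing set can always be reached. Here, however, the system has no special structure and no random value ever enters the iterate. The work lies in showing that timing alone can steer the iteration to a solution.

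## 2. Asynchronous Relaxed Method Models

Throughout, $0\le r\le\omega$ and $0<\omega<2$. The norm $\|\cdot\|$ is the maximum norm. A *box* $B$ is a product of compact intervals $B_m$, which may be single points.

The two methods of [1] differ in the scalar solver $T^{(i)}_m(y;u)$.

**Method I.** $T^{(i)}_m(y;u)$ is the root $t$ of
$$f^{(i)}_m(y;u_1,\dots,u_{m-1},t,u_{m+1},\dots,u_n)=0 .$$
We assume that the left side is strictly increasing in $t$ and changes sign.

**Method II.** $T^{(i)}_m(y;u)=u_m-f^{(i)}_m(y;u)/H^{(i)}_{mm}(y;u)$. Here $H^{(i)}_{mm}$ is, for example, the Newton or Steffensen slope. We assume that it is continuous and positive.

In both cases $T^{(i)}_m$ is continuous. These assumptions do not restrict $F$, as the splitting $f^{(i)}(y;u)=F(y)+u-y$ shows.

Step $p$ of a *schedule* consists of sets $J_i(p)\subset J_i$, not all empty, and indices $0\le s^{(i)}_m(p)\le p$. Processor $i$ reads the vector $y$ with $y_m=x_m^{s^{(i)}_m(p)}$ and sets $u=y$. For $m\in J_i(p)$ in increasing order, it computes $\hat x_m=T^{(i)}_m(y;u)$ and replaces $u_m$ by $(1-r)y_m+r\hat x_m$. Then

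$$x^{i,p}_m=\begin{cases}(1-\omega)y_m+\omega\hat x_m,& m\in J_i(p),\\ x^p_m,& m\notin J_i(p),\end{cases}\qquad x^{p+1}=\sum_{i=1}^\alpha E_ix^{i,p}. \tag{2.1}$$

We call $\{x^p\}$ a *run*. Put $s(p)=\min_{i,m}s^{(i)}_m(p)$. A schedule is *admissible* if $s(p)\to\infty$ and each $m\in J_i$ belongs to infinitely many $J_i(p)$. A time $p$ is a *renewal time* if $s(q)\ge p$ for all $q\ge p$.

Write
$$t^{(i)}_m(y)=T^{(i)}_m(y;y),\qquad g^{(i)}_m(y)=(1-\omega)y_m+\omega t^{(i)}_m(y).$$
Each of these equals $y_m$ exactly when $F_m(y)=0$. A step is *elementary* if one processor $i$ treats one unknown $m$ and the other processors are idle. Its effect is

$$x_m\leftarrow(1-e^{(i)}_m)x_m+e^{(i)}_mg^{(i)}_m(y). \tag{2.2}$$

**Random schedules.** A *word* $w$ is a finite schedule. It maps the starting point continuously to the last iterate, and we denote this map by $\Phi_w$. A schedule *follows $w$ from time $p$* if its steps from $p$ on begin with those of $w$, all indices being shifted by $p$. These steps lead from $x^p$ to $\Phi_w(x^p)$. We use three classes of words.

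i) $\mathcal W_1$ consists of all words made of elementary steps.

ii) $\mathcal W_2$ consists of the words in $\mathcal W_1$ for which $s^{(i)}_m(p)=s_i(p)$ does not depend on $m$ and $s_i(p)\in\{s_i(p-1),p\}$. Thus each processor works with a local copy, which it occasionally refreshes.

iii) $\mathcal W_3$ consists of the words for which $s^{(i)}_m(p)$ does not depend on $m$ and, at each step, one processor treats its whole set $J_i$ while the others are idle. These belong to the model of [2].

A random schedule is *$\mathcal W$-rich* if it is almost surely admissible and there are constants $c>0$ and $c_w>0$ $(w\in\mathcal W)$ such that, for every $p$ and conditionally on the steps before $p$,

(R1) it follows $w$ from time $p$ with probability at least $c_w$;

(R2) $p$ is a renewal time with probability at least $c$.

A rich schedule may also contain steps of any other kind.

For example, choose the pair $(i,m)$ of an elementary step uniformly at random, and put $s^{(j)}_k(p)=\max(0,p-d^{(j)}_k(p))$. Let all choices be independent, and let the delays have a common law with finite mean and full support on $\{0,1,\dots\}$. If $d$ denotes the largest delay in a step, then $\prod_{l\ge0}\Pr(d\le l)>0$, which gives (R2). Admissibility follows from the Borel–Cantelli lemma, so this schedule is $\mathcal W_1$-rich. With full sweeps and one delay per processor we get a $\mathcal W_3$-rich schedule. If instead the steps are elementary and each copy is refreshed independently with a fixed probability in $(0,1)$, we get a $\mathcal W_2$-rich schedule.

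**The overlap condition.** We say that (O) holds if every unknown $m$ satisfies one of the following.

(O1) $e^{(i)}_m<1$ for all $i$.

(O2) $e^{(i)}_m=1$ for some $i$, the function $t^{(i)}_m(y)$ does not depend on $y_m$, and $|1-\omega|\ge1/2$.

The independence required in (O2) holds for classical nonlinear relaxation, that is, for Method I with $f^{(i)}(y;u)=F(u)$.

**Types of solutions.** A zero $x^*$ of $F$ is *regular* if each $f^{(i)}$ is $C^1$ near $(x^*;x^*)$ and $M^{(i)}=\partial_2f^{(i)}(x^*;x^*)$ has positive diagonal. For Method II we also require $H^{(i)}_{mm}(x^*;x^*)=M^{(i)}_{mm}$. Put $A=F'(x^*)$ and $D=\mathrm{diag}(A)$.

A regular zero is an *H-zero* if, for all $i$ and all $m\in J_i$,

$$0<A_{mm}\le M^{(i)}_{mm},\qquad |M^{(i)}_{mj}|+|A_{mj}-M^{(i)}_{mj}|=|A_{mj}|\quad(j\in J_i,\ j<m), \tag{2.3}$$

and if

$$\rho_*:=\rho(D^{-1}|A-D|)<1,\qquad \omega<2/(1+\rho_*). \tag{2.4}$$

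These are the hypotheses of Theorems 1 and 2 of [1], written entrywise. A regular zero is a *saddle* if $A$ is irreducible and $\det A<0$. Zeros of both types are isolated.

## 3. Preliminary Knowledge

At a regular zero, $T^{(i)}_m$ is differentiable. With $M=M^{(i)}$, its differential in both methods is

$$\delta t=\delta u_m-M_{mm}^{-1}\big[M\,\delta u+(A-M)\,\delta y\big]_m. \tag{3.1}$$

The first lemma is the local theorem of [1]. We include a proof because the neighbourhood must not depend on the schedule.

**Lemma 1.** *Every H-zero $x^*$ has a neighbourhood $U$ with the following property. If the schedule is admissible and $x^p\in U$ at some renewal time $p$, then the run converges to $x^*$.*

*Proof.* Choose $v>0$ and $0<\rho'<1$ with $|A-D|v\le\rho'Dv$ and $\omega<2/(1+\rho')$. Put $\|z\|_v=\max_m|z_m|/v_m$.

Linearize a sweep over any subset of $J_i$, with $\|\delta y\|_v\le1$. When $m$ is treated, $\delta u_j=\delta y_j$ unless $j\in J_i$ and $j<m$. If $\|\delta u\|_v\le1$ at that moment, then (2.3) and (3.1) give
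$$\delta t=(1-\nu)\delta y_m+\nu\zeta,\qquad \nu=A_{mm}/M_{mm}\in(0,1],\qquad|\zeta|\le\rho'v_m .$$
Hence, for $\gamma\ge0$,
$$|(1-\gamma)\delta y_m+\gamma\,\delta t|\le(|1-\gamma\nu|+\gamma\nu\rho')v_m.$$
For $\gamma=r$ the factor is at most one, so $\|\delta u\|_v\le1$ persists through the sweep. For $\gamma=\omega$ it is less than one.

There are finitely many possible sweeps. So there are $\sigma<1$ and a $\|\cdot\|_v$-ball $U$ about $x^*$ such that
$$|x^{i,q}_m-x^*_m|\le\sigma v_m\|y-x^*\|_v\qquad(m\in J_i(q),\ y\in U).$$
Since $U$ is a product of intervals, the run stays in $U$ after time $p$.

Let $\ell=\limsup\|x^q-x^*\|_v$. As $s(q)\to\infty$, each update of $x_m$ averages its old value with values within $(\sigma\ell+o(1))v_m$ of $x^*_m$. Infinitely often the total weight of the latter is at least the smallest positive $e^{(i)}_m$. Thus $\ell\le\sigma\ell$, and $\ell=0$. ∎

For a class $\mathcal W$, let $\mathcal R(y)$ be the closure of $\{\Phi_w(y):w\in\mathcal W\}$. Let $\Omega$ be the set of cluster points of the run.

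**Lemma 2.** *Fix $x^0$ and a $\mathcal W$-rich schedule. Almost surely, every $y\in\Omega$ has the following properties:*

(a) *$\mathcal R(y)\subset\Omega$;*

(b) *every neighbourhood of $y$ contains $x^p$ for infinitely many renewal times $p$.*

*Proof.* Fix an open ball $V$ with rational centre and radius, a word $w\in\mathcal W$, and an integer $k$. Let $\mathcal E$ be the event that, for some $q\ge k$, we have $x^q\in V$ and the schedule follows $w$ from time $q$.

Given the steps before $p$, the probability of $\mathcal E$ is at least $c_w$ whenever $p\ge k$ and $x^p\in V$. By Lévy's zero-one law, this conditional probability tends almost surely to the indicator of $\mathcal E$. So $\mathcal E$ occurs almost surely on the event that $V$ is visited infinitely often.

There are countably many triples $(V,w,k)$, each $\Phi_w$ is continuous, and $\Omega$ is closed. This proves (a). The same argument with (R2) proves (b). ∎

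The last lemma is the familiar covering argument for expansions in a non-integer base.

**Lemma 3.** *Let $\lambda,\mu>0$ with $\lambda+\mu\le1$, or let $3/2\le\lambda=\mu<2$. Let $a,b,t\in R^d$, and let $z$ lie on the segment $[a,b]$. For each $k$ one can compose $k$ of the maps*
$$x\mapsto(1-\lambda)x+\lambda a,\qquad x\mapsto(1-\mu)x+\mu b$$
*so that the resulting images $t_k$ of $t$ tend to $z$. In the first case one can achieve*
$$\|t_k-z\|\le(1-\min(\lambda,\mu))^k\max(\|t-a\|,\|t-b\|).$$

*Proof.* It suffices to find a compact segment $\Sigma\supset[a,b]$ that is covered by its two images. Then $z$ is the image of a point of $\Sigma$ under some composition of $k$ maps, and both maps are contractions.

We may assume $a\ne b$ and choose a coordinate on their line with $a=-1$, $b=1$. In the first case take $\Sigma=[-1,1]$, whose images are $[-1,1-2\lambda]$ and $[2\mu-1,1]$. In the second take $\Sigma=[-\ell,\ell]$ with $\ell=\lambda/(2-\lambda)$. Its images are $[-\ell,\ell']$ and $[-\ell',\ell]$, where $\ell'=(2\lambda-3)\ell\ge0$. ∎

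The inequality $\lambda+\mu\le1$ is exactly what $\sum_iE_i=I$ provides for two processors that share an unknown.

## 4. Convergence Analysis of the General Model

Assume (O). If $m$ satisfies (O1), choose processors $i\ne j$ with positive weights at $m$, and put
$$\lambda_m=e^{(i)}_m,\quad\mu_m=e^{(j)}_m,\quad P_m=g^{(i)}_m,\quad Q_m=g^{(j)}_m .$$
If $m$ satisfies (O2), put $\lambda_m=\mu_m=\omega$ and $P_m=Q_m=t^{(i)}_m$.

For any iterate $y$ already computed, an elementary step can perform either of the moves

$$x_m\leftarrow(1-\lambda_m)x_m+\lambda_mP_m(y),\qquad x_m\leftarrow(1-\mu_m)x_m+\mu_mQ_m(y). \tag{4.1}$$

Under (O1) this is (2.2). Under (O2) the processor reads the current $x_m$ and takes the other components from $y$.

The fixed points of $P=(P_1,\dots,P_n)^T$ are the zeros of $F$. At a regular zero, (3.1) gives

$$P'(x^*)=I-\Lambda A \tag{4.2}$$

with $\Lambda$ a positive diagonal matrix.

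**Theorem 1.** *Assume (O), and run Method I or II from any $x^0\in R^n$ with a $\mathcal W_1$-rich schedule. Almost surely, at least one of the following holds:*

(i) *the run is unbounded;*

(ii) *the run converges to a zero of $F$;*

(iii) *the run clusters at a zero of $F$ which is neither an H-zero nor a saddle.*

*In particular, almost every bounded run clusters at a zero. If every zero is an H-zero or a saddle, almost every bounded run converges to a zero.*

*Proof.* Consider a bounded run with an admissible schedule and with the properties in Lemma 2. The proof has three parts.

*Part I. For every $y\in\Omega$ there is a box $B\subset\Omega$ with $P(y)\in B$ and $P(B)\subset B$.*

Apply a word of $\mathcal W_1$ to $y$, and let $Y$ be the set of its iterates, including $y$. Let $B(Y)$ be the smallest box containing $P(Y)\cup Q(Y)$.

If $z\in B(Y)$, each $z_m$ lies between a value in $P_m(Y)$ and a value in $Q_m(Y)$. Otherwise all these values would lie strictly on one side of $z_m$. Applying Lemma 3 to the moves (4.1), one coordinate after another, we find:

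$$\text{the word can be extended to end arbitrarily near any given }z\in B(Y). \tag{4.3}$$

Hence $B(Y)\subset\mathcal R(y)\subset\Omega$.

Start with $Y_0=\{y\}$. Given $Y_{k-1}$, use (4.3) finitely many times to extend the word until every point of $B(Y_{k-1})$ is within $1/k$ of an iterate. Let $Y_k$ be the enlarged set of iterates.

The boxes $B(Y_k)$ increase inside the compact set $\Omega$, so the closure $B$ of their union is a box in $\Omega$. Every point of $B$ is a limit of points of $\bigcup_kY_k$, and $P$ maps these points into $B$. Thus $P(B)\subset B$.

By Brouwer's theorem, $\Omega$ contains a zero. So a convergent run satisfies (ii). From now on, suppose that the run does not converge and that (iii) fails. By Lemmas 1 and 2(b), $\Omega$ contains no H-zero. Its zeros are therefore saddles, and they are finite in number.

*Part II. The box in Part I can be chosen to have more than one point.*

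First, $\Omega$ contains a point that is not a zero. Suppose otherwise, so that $\Omega$ is a finite set of zeros. A step whose data all lie near a zero produces a point near that zero. For any $\delta>0$, all late iterates are within $\delta$ of $\Omega$. If $\delta$ is small, induction shows that after a late renewal time they stay within $\delta$ of one and the same point of $\Omega$. Then $\Omega$ is a single point, contrary to assumption.

Take $y\in\Omega$ with $F(y)\ne0$, and suppose that its box is a point $x^*$. Then $x^*$ is a saddle, $P(y)=x^*$, and $y_j\ne x^*_j$ for some $j$. The first move in (4.1) multiplies $x_m-x^*_m$ by $1-\lambda_m$, and $0<|1-\lambda_m|<1$. Therefore $\mathcal R(y)$, and so $\Omega$, contains
$$y^{(k)}=x^*+(1-\lambda_j)^k(y_j-x^*_j)\mathbf e_j,\qquad k=0,1,\dots,$$
where $\mathbf e_j$ is the $j$th unit vector.

Column $j$ of $P'(x^*)$ is nonzero. This follows from irreducibility if $n>1$, and from $A<0$ if $n=1$. For large $k$, the point $P(y^{(k)})$ is thus close to $x^*$ but different from it, so it is not a fixed point of $P$. The invariant box belonging to $y^{(k)}$ contains this point, and hence has more than one point.

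*Part III. Such a box cannot exist.*

Let $\pi$ be the componentwise projection onto $B$, and put $\Psi(x)=x-P(\pi x)$. The zeros of $\Psi$ are the zeros of $F$ in $B$. Since $P\circ\pi$ is bounded, their local Brouwer degrees add up to $1$. We show that none of these degrees is positive.

Let $x^*\in B$ be a zero, hence a saddle. Let $S$ be the set of $m$ for which $x^*_m$ is an endpoint of $B_m$. If $m\in S$ and $j\notin S$, the function $t\mapsto P_m(x^*+t\mathbf e_j)$ has a local extremum at $0$, so $A_{mj}=0$. By irreducibility, $S$ is empty or contains every index.

If $S$ is empty, $x^*$ is interior to $B$. By (4.2), its degree is $\operatorname{sign}\det(\Lambda A)=-1$.

Now let $S$ contain every index. If $B_m$ is a point and $B_j$ is not, a one-sided derivative gives $A_{mj}=0$. Since $B$ is not a point, irreducibility implies that no $B_m$ is a point. After a translation and reflections of coordinates, $x^*=0$, and $B$ is contained in the nonnegative orthant and agrees with it near $0$.

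In these coordinates $P'(0)$ is nonnegative and irreducible. Since $\det(I-P'(0))<0$, it has a real eigenvalue greater than one. So its Perron root $\kappa$ exceeds one. For a left Perron vector $l>0$ and all small $x\ge0$,
$$l^TP(x)=\kappa\,l^Tx+o(\|x\|)\ge l^Tx .$$

Suppose that $\Psi(x)=t(1,\dots,1)^T$ with $t>0$ and $x$ near $0$. Then $x\ge P(\pi x)\ge0$, so $\pi x=x$ and $l^Tx>l^TP(x)$, which is impossible. Thus, on a fixed neighbourhood of $0$, the map $\Psi$ omits values arbitrarily close to $0$. The local degree is therefore $0$. (This computation is standard in index theory on cones; compare [18].)

The degrees cannot add up to $1$, and this contradiction proves the theorem. ∎

**Corollary 1.** *In the setting of Theorem 1, let $\omega\le1$, and let $\mathcal D$ be a box such that*

$$T^{(i)}_m(y;u)\in\mathcal D_m\qquad\text{for all }i,\ m\in J_i\text{ and }y,u\in\mathcal D. \tag{4.4}$$

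*If every zero in $\mathcal D$ is an H-zero or a saddle, then for every $x^0\in\mathcal D$ the run converges to a zero almost surely.*

*Proof.* All relaxations and weightings are convex combinations, so the run stays in $\mathcal D$. ∎

For classical relaxation, (4.4) is the Poincaré–Miranda condition: $F_m\le0$ on the lower $m$th face of $\mathcal D$, and $F_m\ge0$ on the upper one.

We next bound the delays needed for a given accuracy.

**Theorem 2.** *Assume (O), $\omega\le1$ and (4.4), where the sides of $\mathcal D$ have length at most one. Let $P$ have Lipschitz constant $L\ge1$ on $\mathcal D$, let $\lambda=\min_m\min(\lambda_m,\mu_m)$, and let $0<\varepsilon<1$. From every $y\in\mathcal D$, some word of $\mathcal W_1$ of length at most*

$$\tau=n\Big(1+\frac{2n}{\varepsilon}\Big)\Big\lceil\frac1\lambda\ln\frac{4L}{\varepsilon}\Big\rceil$$

*leads to a point $x$ with $\|P(x)-x\|\le\varepsilon$. If (R1) holds with a common constant $c_0$ for the words of $\mathcal W_1$ of length at most $\tau$, a run from $\mathcal D$ reaches such a point in expected time at most $\tau/c_0$.*

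*Proof.* We build the word in rounds. Let $Y$ be the current set of iterates, and let $\pi$ be the projection onto $B(Y)\subset\mathcal D$. By Brouwer's theorem there is $z\in B(Y)$ with $z=\pi P(z)$. By the estimate in Lemma 3, at most $n\lceil\lambda^{-1}\ln(4L/\varepsilon)\rceil$ moves lead to a point $x$ with $\|x-z\|\le\varepsilon/(4L)$.

If $P(x)$ is within $\varepsilon/2$ of $B(Y)$, then
$$\|P(x)-x\|\le\varepsilon/2+\|\pi P(x)-\pi P(z)\|+\|z-x\|\le\varepsilon .$$
Otherwise, adjoining $x$ to $Y$ increases the sum of the side lengths of $B(Y)$ by more than $\varepsilon/2$. This sum never exceeds $n$, so there are at most $1+2n/\varepsilon$ rounds.

For the last assertion, each block of $\lfloor\tau\rfloor$ steps succeeds with conditional probability at least $c_0$. ∎

**Remark I.** For independent steps, $c_0$ is at best exponentially small in $\tau$, so Theorem 2 is not a claim of efficiency. For general Lipschitz maps, deterministic fixed point algorithms based on function values also have worst-case cost exponential in $n$ [19].

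**Remark II.** Theorem 1 uses H-zeros only through the conclusion of Lemma 1. Any other local theorem with that conclusion becomes global in the same way.

## 5. Convergence Analysis of the Restricted Models

The proof of Theorem 1 lets processors return to older data, and it updates single unknowns. We now show that either freedom can be given up. Without the second one, the reachable set need not contain an invariant box, and we need a substitute for Brouwer's theorem.

**Theorem 3.** *Let $K\subset R^n$ be nonempty and compact. Let $G:K\to K$ be continuous and homotopic in $K$ to a constant map. Suppose that, for some invertible matrix $\Theta$ with $\rho(\Theta)<1$,*

$$\Theta x+(I-\Theta)G(y)\in K\qquad\text{for all }x,y\in K. \tag{5.1}$$

*Then $G$ has a fixed point.*

Condition (5.1) cannot be omitted, since there are contractible compact sets without the fixed point property [16]. We use it to approximate $G$ by self-maps of polyhedra, in the spirit of the theory of approximative neighbourhood retracts [17].

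We also use Theorem 4 of Banakh, Jabłońska and Jabłoński [15]: *if $w_1,\dots,w_d$ is a basis of $R^d$ and each $\Gamma_k\subset R^d$ is a continuum containing $0$ and $w_k$, then $\Gamma_1+\dots+\Gamma_d$ has nonempty interior.*

*Proof.* *Part I. Reduction to a dense path component.*

Let $h:K\times[0,1]\to K$ be a homotopy with $h(\cdot,0)=b$ and $h(\cdot,1)=G$. Its values lie in the path component $C$ of $b$ in $K$. The set $\Theta C+(I-\Theta)G(C)$ is a path connected subset of $K$ containing $G(b)$, so it lies in $C$.

Hence $\overline C$ satisfies all the hypotheses, and we may assume $K=\overline C$. Put $Z=G(K)=\overline{G(C)}$.

*Part II. There are a subspace $W\supset Z-Z$ with $\Theta W=W$, and a point $x_0\in C$, such that $x_0+\delta\in C$ for all small $\delta\in W$.*

Let $W$ be spanned by the vectors
$$\Theta^j(I-\Theta)(z-z'),\qquad j\ge0,\quad z,z'\in G(C).$$
The invertible matrices $\Theta$ and $I-\Theta$ map $W$ into itself, hence onto itself. It follows that $Z-Z\subset W$. If $W=\{0\}$, take $x_0=b$.

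Otherwise, note that for every $J$ the generators with $j\ge J$ span $\Theta^JW=W$. So we can successively choose a basis
$$w_k=\Theta^{j_k}(I-\Theta)(z_k-z_k'),\qquad j_1<\dots<j_d .$$
For $J>j_d$, the set $C$ contains every point
$$\sum_{j<J}\Theta^j(I-\Theta)a_j+\Theta^Jb,\qquad a_j\in G(C).$$
Let each $a_{j_k}$ run along a path in $G(C)$ from $z_k'$ to $z_k$, and fix the other $a_j$. Then $C$ contains a translate of $\Gamma_1+\dots+\Gamma_d$, where $\Gamma_k$ is a path in $W$ from $0$ to $w_k$. The quoted theorem provides $x_0$.

*Part III. Approximate fixed points.*

Fix $N\ge1$. Iterating (5.1) gives

$$(I-\Theta^N)z+\Theta^Nx\in K\qquad(z\in Z,\ x\in K). \tag{5.2}$$

Define $\varphi(z)=(I-\Theta^N)z+\Theta^Nx_0$. For $z\in Z$ and $\delta\in W$,
$$\varphi(z+\delta)=(I-\Theta^N)z+\Theta^N\big(x_0+(\Theta^{-N}-I)\delta\big).$$
By Part II and (5.2), this lies in $K$ for all small $\delta$, uniformly in $z$. So the affine space $Z+W$ contains a compact polyhedron $V\supset Z$ with $\varphi(V)\subset K$. The map $\Xi=G\circ\varphi$ sends $V$ into itself.

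Consider $\varphi\circ G:K\to K$, which is the map $y\mapsto(I-\Theta^N)G(y)+\Theta^Nx_0$. In this formula, move $x_0$ along a path in $C$ to $b$, and then along $h(y,\cdot)$ to $G(y)$. By (5.2), this deforms $\varphi\circ G$ within $K$ into $G$. Therefore $\varphi\circ G$ is null-homotopic, and so is
$$\Xi^2=G\circ(\varphi\circ G)\circ\varphi:V\to V .$$

It follows that $\Xi$ acts nilpotently on the reduced rational homology of $V$, so its Lefschetz number is $1$. By the Lefschetz fixed point theorem there is $z_N\in Z$ with $z_N=G(\varphi(z_N))$.

As $N\to\infty$, we have $\varphi(z_N)-z_N=\Theta^N(x_0-z_N)\to0$. Any cluster point of $\{z_N\}$ is a fixed point of $G$. ∎

**Corollary 2.** *Let $\omega\in(0,1/2]\cup[3/2,2)$. If $K\subset R^n$ is nonempty and compact, $G:K\to R^n$ is continuous, and*
$$(1-\omega)x+\omega G(y)\in K\qquad\text{for all }x,y\in K,$$
*then $G$ has a fixed point. For every $\omega\in(1/2,3/2)$ this statement is false, even for $n=1$.*

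*Proof.* By Lemma 3, $K$ contains every segment $[G(y),G(y')]$. So $G$ maps $K$ into $K$ and is null-homotopic there. Apply Theorem 3 with $\Theta=(1-\omega)I$.

If $\theta=|1-\omega|<1/2$, put

$$\ell=\frac{\omega}{1-\theta},\qquad K_\omega=\{t\in R:\ (1-2\theta)\ell\le|t|\le\ell\}. \tag{5.3}$$

Then $(1-\omega)K_\omega\pm\omega\subset K_\omega$, while $G(t)=-\operatorname{sign}t$ has no fixed point in $K_\omega$. ∎

Call a multisplitting *double* if $e^{(i)}_m>0$ for all $m\in J_i$ and the processors form two groups, the sets $J_i$ of each group being a partition of $\{1,\dots,n\}$. Two staggered domain decompositions are an example.

**Theorem 4.** *Let the multisplitting be double. Run Method I or II from any $x^0$ with a schedule that is $\mathcal W_2$-rich or $\mathcal W_3$-rich. Then almost every bounded run clusters at a zero of $F$. If all zeros are H-zeros, almost every bounded run converges to a zero.*

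*Proof.* By Lemmas 1 and 2, it suffices to show that $\mathcal R(y)$ contains a zero whenever it is bounded.

*Part I. The class $\mathcal W_2$.*

Define $P$ from the first group and $Q$ from the second, as in Section 4, and put $b=Q(y)$. Consider the words in which the second group keeps its initial copy $y$, while the processors of the first group always refresh together. Let $K\subset\mathcal R(y)$ be the closure of the set of their endpoints.

After a word with endpoint $v$, the first group may refresh to $v$. By Lemma 3, the word can then be extended to end arbitrarily near any point of $\mathrm{box}(P(v),b)$, the smallest box containing $P(v)$ and $b$. Hence the compact set
$$X=\bigcup_{v\in K}\mathrm{box}(P(v),b)$$
satisfies $X\subset K$ and $P(X)\subset X$.

We claim that $X$ is a retract of $R^n$. Translate so that $b=0$, and put
$$S_t(x)_m=\operatorname{sign}(x_m)\max(|x_m|-t,0),\qquad t(x)=\min\{t\ge0:S_t(x)\in X\}.$$
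The minimum exists because $X$ is closed and contains $0$. If $\|x-x'\|\le\delta$, then $S_{t+\delta}(x')\in\mathrm{box}(S_t(x),0)$. Moreover, $X$ contains $\mathrm{box}(z,0)$ whenever it contains $z$. So $t(\cdot)$ is 1-Lipschitz, and $x\mapsto S_{t(x)}(x)$ is a retraction onto $X$.

By Brouwer's theorem, $P$ composed with this retraction has a fixed point. This point lies in $X$ and is a zero of $F$.

*Part II. The class $\mathcal W_3$.*

Let $G(v)$ be assembled from the values $x^{i,p}_m$, $m\in J_i$, that the first group computes by full sweeps from the data $v$. If $G(v)=v$, then $\hat x_m=v_m$ for every $m$. In that case $u=v$ throughout each sweep, and so $F(v)=0$.

Let $b$ be the corresponding vector computed by the second group from $y$. Let $E$ be the sum of the $E_i$ over the first group, so that $0<E_{mm}<1$. By letting the processors of one group act in turn, a word can perform

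$$x\leftarrow(I-E)x+EG(v)\qquad\text{or}\qquad x\leftarrow Ex+(I-E)b, \tag{5.4}$$

where $v$ is any iterate already computed.

Let $K$ be the set of $z$ such that every word of $\mathcal W_3$ has extensions $w\in\mathcal W_3$ with $\Phi_w(y)$ arbitrarily near $z$. This is a closed subset of $\mathcal R(y)$. Repeating the second operation shows that $b\in K$. Both operations (5.4) take values in $K$ when $x,v\in K$: first approach $v$, then approach $x$, and then perform the operation.

Let $\beta_m$ be the distribution function of a random number in $[0,1]$ whose binary digits are independent and equal $0$ with probability $E_{mm}$. This classical function [20] is continuous, has $\beta_m(0)=0$ and $\beta_m(1)=1$, and satisfies
$$\beta_m(s/2)=E_{mm}\beta_m(s),\qquad\beta_m((1+s)/2)=E_{mm}+(1-E_{mm})\beta_m(s).$$
Put $h_m(v,s)=b_m+\beta_m(s)(G_m(v)-b_m)$. Then $h(v,0)=b$, $h(v,1)=G(v)$, and
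$$h(v,s/2)=Eh(v,s)+(I-E)b,\qquad h(v,(1+s)/2)=(I-E)h(v,s)+EG(v).$$

For $v\in K$, induction gives $h(v,s)\in K$ for all dyadic $s\in[0,1)$. By continuity this holds for all $s\in[0,1]$. So $G$ is a null-homotopic self-map of $K$, and Theorem 3 with $\Theta=I-E$ gives a zero of $F$ in $K$. ∎

**Remark III.** Let $G$ be any continuous self-map of a compact convex subset of $R^n$, and let $0<\omega\le1/2$. Let the delays $d_p$ be independent and identically distributed, with full support on $\{0,1,\dots\}$. Then the delayed Krasnoselskii iteration
$$x^{p+1}=(1-\omega)x^p+\omega G\big(x^{\max(0,\,p-d_p)}\big)$$
almost surely clusters at a fixed point. Indeed, Lemma 2(a) holds with finite delay sequences as words. The set $K$ defined as in Part II contains $G(y)$ and satisfies the hypothesis of Corollary 2.

## 6. Counterexamples

In each example the data are smooth, and $0$ is the only zero and is an H-zero. The scalar equations are linear, so Method I coincides with the Newton version of Method II.

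**Example 1 (overlap is necessary).** Take any $(r,\omega)$ and any weights with $e^{(i)}_m=1$ for some $i$ and $m$. Let $F(x)=x$ and
$$f^{(i)}_m(y;u)=y_m+\chi(y_m)(u_m-y_m),$$
where $\chi$ is smooth, even and positive, $\chi(0)=1$, and $\chi=\omega/2$ on $[1,2]$. Let $f^{(j)}_k(y;u)=u_k$ for all other pairs $(j,k)$.

If $1\le|x^0_m|\le2$, every effective update of unknown $m$ is $x_m\leftarrow-y_m$. So $|x^p_m|$ is constant under every schedule, while the other components remain bounded.

Consequently, for given weights, *the conclusion of Theorem 1 holds for all systems and all splittings if and only if no weight equals one.*

**Example 2 (the range in (O2) is exact).** Let $1/2<\omega<3/2$, $n=\alpha=2$, $J_i=\{i\}$ and $f^{(i)}(y;u)=F(u)$, where
$$F(x)=(x_1-\psi(x_2),\ x_2+\psi(x_1))^T .$$
Here $\psi$ is smooth, odd and nondecreasing, $\psi'(0)=0$, and $\psi(t)=\operatorname{sign}t$ on the set $K_\omega$ of (5.3).

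At a zero we have $0\le x_2\psi(x_2)=x_1x_2=-x_1\psi(x_1)\le0$. So one component vanishes, and then both do. Also $F'(0)=I$.

With data in $K_\omega\times K_\omega$, every update has the form $x_m\leftarrow(1-\omega)y_m\pm\omega$. No schedule leaves this compact set, which does not contain $0$.

**Example 3 (no fixed delay bound suffices).** Fix an integer $\tau\ge0$. Let $n=\alpha=2$, $J_1=J_2=\{1,2\}$, $E_1=E_2=I/2$ and $\omega=1$. Let $F(x)$ be the vector $x$ rotated through the angle $\vartheta(\|x\|_2)$. Here $\vartheta$ is smooth, vanishes on $[0,1]\cup[7,\infty)$, and equals $\pi$ on $[2,6]$. Put
$$f^{(i)}(y;u)=F(y)+(u-y)/\eta,\qquad 0<12(\tau+1)2^\tau\eta\le1/10 .$$

The box $\mathcal D=[-8,8]^2$ satisfies (4.4), and $|F_m|\le12$ on it. By Corollary 1, a $\mathcal W_1$-rich schedule gives $x^p\to0$ almost surely from every $x^0\in\mathcal D$.

Now take any schedule with one active processor per step and all delays at most $\tau$. Put $x^q=x^0$ for $q<0$. Each step leaves $x_m$ unchanged or replaces it by $\frac12(x_m+y_m)-\frac\eta2F_m(y)$.

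Let $[a,b]$ be the smallest interval containing $x_m^{p-\tau},\dots,x^p_m$, and put $\Delta_p=b-a$. By induction, $x^{p+k}_m$ is within $6k\eta$ of the interval $2^{-k}x^p_m+(1-2^{-k})[a,b]$. These intervals increase with $k$, so
$$\Delta_{p+\tau}\le(1-2^{-\tau})\Delta_p+12\tau\eta .$$
Also $\Delta_p\le12\tau\eta$ for $p\le\tau$, and $\Delta_p=0$ for all $p$ if $\tau=0$. Hence $\Delta_p\le12\tau2^\tau\eta\le1/10$ for all $p$.

Put $N_p=\max_m\min_{p-\tau\le q\le p}|x^q_m|$, and suppose $N_p\ge3$. The recent values of a maximizing component all have the same sign. There are two cases.

- If $N_p\ge3.2$, then $N_{p+1}\ge N_p-6\eta\ge3$.
- If $N_p<3.2$, every readable vector has $3\le\|y\|\le3.3$, so $F(y)=-y$. The update averages $x_m$ with $(1+\eta)y_m$, and therefore $N_{p+1}\ge N_p$.

Thus $\|x^0\|\ge3$ implies $\|x^p\|\ge3$ for all $p$. For $\tau=0$ the same argument, with $12\eta$ in place of $6\eta$, allows both processors to act at once. On this problem the synchronous method, and every method without delays, fails from all these starting points, whereas the randomly delayed method converges almost surely.
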